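# Revisiting SwapSort: Tight Range Trade-offs and Comparison-Optimal Sorting with Noisy Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

SwapSort repeatedly picks two of $n$ items at distance at most $r$ and swaps them if a noisy comparison reports them out of order. Gavenčiak, Geissmann and Lengler analyzed $r=1$ and $r=n$, and left the intermediate ranges open. We settle their problem for every fixed error probability $\eta\in(0,\frac12)$ and every $r$. At stationarity there are $\Theta(nr)$ inversions and $\Theta(nr^2)$ weighted inversions in expectation, and these expectations converge in $\Theta(n^2/r)$ steps. Our starting point is that a swap is a modified Perceptron update, with $r$ in the role of the band width of Yan and Zhang. By shrinking the band in epochs, we also obtain a fixed sequence of $O\big(\frac{n\ln n}{(1-2\eta)^2}\big)$ noisy compare-and-swap steps that, with high probability, leaves every item within $O\big(\frac{\ln n}{1-2\eta}\big)$ of its rank. Both bounds are optimal in $n$ and in $1-2\eta$.

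## 1 Introduction

We consider sorting an array by compare-and-swap steps, each of which errs with probability at most $\eta<\frac12$. Nothing but the array is remembered between steps. Repeating a step therefore does not help, since the last repetition alone decides the outcome. The model arises in evolutionary algorithms, biased card shuffling, and sorting circuits with faulty comparators.

The main design choice is the distance between the compared items. Long swaps make fast progress, but their errors do more damage. Gavenčiak, Geissmann and Lengler [11] studied this trade-off for SwapSort, which compares a uniformly random pair at distance at most $r$. They proved that its stationary distribution has $\Omega(\eta nr)$ inversions and $\Omega(\eta nr^2)$ weighted inversions in expectation. Their experiments for fixed $\eta\le0.3$ suggested that these bounds are tight, and they posed this as an open problem. Their experiments also suggested a convergence time near $n^2/r$, which they proved only for $r=1$.

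This raises two questions. What is the trade-off for a fixed range? Can a varying range give the best speed and the best accuracy together? We answer both.

### 1.1 Our Results

Write $\zeta=1-2\eta$. Yan and Zhang [24] learn halfspaces by reflection updates on examples from a band whose width is about $\zeta$ times the current error scale. For permutations, their rule predicts that range $r$ brings a typical item within $r/\zeta$ of its rank and no closer. We prove this prediction.

**Theorems 1, 3 and 5 (Informal).** *For fixed $\eta\in(0,\frac12)$ and all $r$, SwapSort has $\Theta(nr)$ expected inversions and $\Theta(nr^2)$ expected weighted inversions at stationarity. Its convergence time is $\Theta(n^2/r)$. For $\eta\ge\frac14$ and $n\ge10^5r/\zeta^2$, the stationary values are $\Theta(nr/\zeta)$ and $\Theta(nr^2/\zeta^2)$ with absolute constants.*

**Table 1.** Bounds for SwapSort at a fixed error probability.

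| Source | Range | Inversions | Weighted inversions | Convergence time |
|---|---|---|---|---|
| [11], $\eta<\frac13$ | $r=1$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n^2)$ |
| [11] | $r=n$ | $\Theta(n^2)$ | $\Theta(n^3)$ | open |
| [11] | any $r$ | $\Omega(nr)$ | $\Omega(nr^2)$ | open |
| This work | any $r$ | $\Theta(nr)$ | $\Theta(nr^2)$ | $\Theta(n^2/r)$ |

Halving the band from epoch to epoch removes the trade-off, provided that items left behind are collected along the way.

**Theorems 2 and 4 (Informal).** *For every $\eta<\frac12$, some fixed sequence of $O(n\ln n/\zeta^2)$ steps brings every item within $O(\ln n/\zeta)$ of its rank, with probability at least $1-1/n$ on every input. The error probabilities may be chosen adaptively, up to $\eta$. For $n^{-1/2}\le\zeta\le\frac12$, both bounds are optimal up to absolute constants.*

## 2 Related Work

**Perceptron Updates.** The reflection update goes back to Motzkin and Schoenberg [22] and was used for active learning in [6]. From Yan and Zhang [24] we take the noise-dependent band width, the epochs, and the plan of deriving global guarantees from the one-step drift of a progress measure.

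**Biased Shuffling and Exclusion Processes.** For $r=1$, SwapSort is the biased card shuffle, whose mixing is well understood [2, 18]. Its zero-one projections are exclusion processes. For longer jumps on $\mathbb Z$, stationary blocking measures were constructed in [4, 5]. Those existence results concern a fixed jump kernel, whereas we need estimates uniform in $r$. Exponentiating a height function is due to Gärtner [10]. It was used for mixing in [15, 18] and for weakly asymmetric non-nearest-neighbor jumps in [7]. We also use the basic coupling [20].

**Sorting Circuits with Faults.** Yao and Yao [25] introduced circuits whose comparators may fail to act. Our errors are the *reversal faults* of Leighton, Ma and Plaxton [19]. For a small constant fault rate, they achieved the optimal dislocation $O(\log n)$ with $n\log n\,(\log\log n)^{O(1)}$ comparators. Ma [21] later obtained fault-tolerant sorting in size $O(n\log n)$, and we claim no priority for that order at small constant fault rates. The contribution of Theorem 4 is the whole range $\eta<\frac12$, with optimal dependence on $\zeta$.

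Comparing along expanders comes from [1]. Shrinking ranges and linear-size epochs appear in Goodrich's noise-free algorithms [13, 14]. Our recursion on a constant fraction of the positions resembles Pippenger's superconcentrators [23]. Some structure beyond a range schedule is to be expected: distance-unbiased rules need $\Theta(n\log^2n/\log\log n)$ steps to sort exactly, even without noise [3].

**Adaptive Noisy Sorting.** Algorithms that store answers can sort exactly with $O(n\ln n/\zeta^2)$ comparisons [9, 16]. Persistent errors are treated in [12]. These algorithms are not compare-and-swap processes.

## 3 Definitions and Settings

The state is a permutation $\pi$ of $[n]$, $n\ge2$, where $\pi_i$ is the rank of the item at position $i$. A *step* on positions $j<k$ is *correct* if it leaves the two items in increasing order, and *faulty* if it leaves them in decreasing order. A *circuit* is a sequence of pairs fixed in advance.

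**Definition 1 (Bounded Noise).** The noise is $\eta$-*bounded* if each step is faulty with probability at most $\eta$, conditionally on the input, the past and the chosen pair.

**Definition 2 (Uniform Noise).** The noise is $\eta$-*uniform* if the steps are faulty independently with probability exactly $\eta$.

Let $I(\pi)$ be the number of inversions. The total dislocation, weighted inversion number and maximum dislocation are
$$D=\sum_i|\pi_i-i|,\qquad W=\tfrac12\sum_i(\pi_i-i)^2,\qquad \Delta=\max_i|\pi_i-i|.$$
This form of $W$ is [11, Lemma 7]. We use the Diaconis–Graham inequality $I\le D\le2I$ [8], and $D^2\le2nW$, which follows from Cauchy–Schwarz.

Given a *threshold* $\tau\in[n-1]$, give position $i$ the *label* $x_i=\mathbf 1\{\pi_i>\tau\}$. Set $x_i=0$ for $i\le0$ and $x_i=1$ for $i>n$. A pair of positions is *mixed* if its labels differ. Ones at positions $\le\tau$ and zeros at positions $>\tau$ are *misplaced*. Define
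$$N_i=\sum_{j\le i}x_j,\qquad h_i=N_i-(i-\tau)_+,\qquad A=\sum_ih_i.$$
For $i\le\tau$, $h_i$ counts the ones at positions $\le i$. For $i\ge\tau$, it counts the zeros at positions $>i$.

**Lemma 1.** *We have $A\ge h_\tau^2$. Summing over thresholds, $D=2\sum_\tau h_\tau$ and $W=\sum_\tau A$.*

*Proof.* The first claim holds because $h\ge0$ and $|h_{i+1}-h_i|\le1$. Next, $\sum_\tau h_\tau=\sum_i(\pi_i-i)_+=D/2$. Finally, $A=\sum_{j=\tau+1}^nj-\sum_{j=1}^njx_j$, whose sum over $\tau$ is $\sum_jj(j-\pi_j)=W$. ∎

## 4 Main Algorithms

Let $1\le r<n$; the range $r=n$ is the same as $r=n-1$. The number $P$ of pairs at distance at most $r$ satisfies $nr/2\le P\le nr$.

> **Algorithm 1: SwapSort** [11]
>
> Repeatedly perform a step on a uniformly random pair $j<k$ with $k-j\le r$.

Under uniform noise with $\eta>0$, this chain is irreducible and aperiodic.

To see the Perceptron in it, let $w$ list the items' positions and let $u$ list their ranks. Comparing items $p$ and $q$ returns a noisy label $y$ for $\operatorname{sign}(u\cdot z)$, where $z=(e_p-e_q)/\sqrt2$. The update
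$$w\leftarrow w-2\,\mathbf 1\{y\,w\cdot z<0\}\,(w\cdot z)\,z$$
swaps the two items exactly when they are reported out of order. The range restriction is the band $|w\cdot z|\le r/\sqrt2$. Moreover, $W=\|u\|^2(1-\cos\theta(w,u))$, so $W$ is the progress measure of [24].

Their drift estimate uses spherical symmetry, and it fails for permutations. For example, exchange the two middle quarters of a sorted array. Then $W$ is of order $n^3$, yet it increases in expectation when $\eta>\frac14$ and $r\ll n$. We therefore tilt each term of $W=\sum_\tau\sum_ih_i$ exponentially:
$$\Phi=\sum_ie^{\alpha|i-\tau|/2}\big(e^{\alpha h_i}-1\big),\qquad \alpha=\frac{\zeta}{20r}.\tag{1}$$

Our circuit replaces random pairs by expanders. We use the following standard fact [17]. There are absolute constants $d$ and $\kappa\in(0,1]$ such that, for every $s$, some union of $d$ perfect matchings between two sets of size $s$ has at least $\kappa\min(M,2s-M)$ edges leaving every set of $M$ vertices. (Take the bipartite double cover of an edge expander and add the identity matching.) An *exchange* between two blocks of $s$ positions performs the steps of these matchings, one matching after another.

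Let $c_0=\kappa\,24^{-d}/(2d^2)$, and let $\lambda$ be the power of two in $(c_0\zeta/2,c_0\zeta]$. For confidence $\delta$, let $b_*$ be the least power of two with $\lambda b_*\ge24\ln(n/\delta)$. For now, $n\ge16b_*$ is a power of two. All lists of positions are in increasing order.

> **Algorithm 2: Epoch-Sort**
> 1. For $b=n/16,n/32,\dots,2b_*$, run Correct$([n],b,\lambda b/16)$.
> 2. Run Correct$([n],b_*,1)$.

> **Algorithm 3: Correct$(U,b,s)$**
>
> If $|U|\le256b$, run Band-Sort$(U,s)$ and return. Otherwise:
> 1. Cut $U$ into windows of length $16b$. Run Band-Sort$(\cdot,s)$ on each.
> 2. Let $U'$ consist of the first $2b$ and last $2b$ positions of each window. Run Correct$(U',b,\max(1,s/2))$.
> 3. Cut $U$ at the multiples of $256b$. Run Band-Sort$(\cdot,s)$ on each window.
> 4. Cut $U$ at the odd multiples of $128b$. Run Band-Sort$(\cdot,s)$ on each window.

> **Algorithm 4: Band-Sort$(V,s)$**
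>
> Cut $V$ into $K=|V|/s$ consecutive blocks. In each of $\lceil9K/\lambda\rceil$ rounds, perform an exchange between blocks $i$ and $i+1$ for $i=1,\dots,K-1$.

Here $b$ is the current error scale. The band width $s=\lambda b/16=\Theta(\zeta b)$ follows the rule of [24]. Items left behind by earlier epochs drift to the ends of their windows, and the recursive call carries them over long distances.

## 5 Performance Guarantees

We state the lower bounds first, then the guarantees for fixed and shrinking ranges. Proofs are in the appendices.

### 5.1 Lower Bounds under Uniform Noise

**Theorem 1.** *Consider SwapSort under $\eta$-uniform noise, $0<\eta<\frac12$.*

1. *At stationarity, $\mathbb ED=\Omega(\eta nr)$.*
2. *If $n\ge10^5r/\zeta^2$, then $\mathbb ED=\Omega(\eta nr/\zeta)$ at stationarity, and halving $\mathbb EW$ from the reversed order takes $\Omega(n^2/(\zeta r))$ steps.*

Item 1 is from [11]. Lower bounds for $I$ and $W$ follow from $I\ge D/2$ and $W\ge D^2/(2n)$.

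**Theorem 2.** *Let $0<\eta<\frac12$ and $0<\delta\le\frac12$. Suppose that under $\eta$-uniform noise, a circuit with $m$ steps achieves $\Delta\le k$ with probability at least $1-\delta$ on every input. Then*
$$m\ge\frac1{\zeta^2}\Big(\frac n2\ln\frac{n}{e(2k+1)}-\ln2\Big),\qquad k+1\ge\min\Big\{\frac n2,\ \frac{\ln(1/(2\delta))}{\ln((1-\eta)/\eta)}\Big\}.$$

For $\eta\ge\frac14$, the last denominator is at most $4\zeta$. These are circuit versions of familiar bounds [12, 16, 19], and they show that Theorem 4 is optimal.

### 5.2 Fixed Range

**Theorem 3 (SwapSort under Bounded Noise).** *Run SwapSort from any permutation under $\eta$-bounded noise. At every time $t\ge2000\,n^2/(\zeta r)$:*

1. *$\mathbb EW\le3600\,nr^2/\zeta^2$.*
2. *$\mathbb EI\le\mathbb ED\le85\,nr/\zeta$.*
3. *With probability at least $1-\delta$, $\Delta=O\big(\frac r\zeta\ln\frac n\delta\big)$.*

The theorem rests on a drift inequality that holds in every configuration.

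**Lemma 2 (Progress Measure).** *There is $\gamma\in[\alpha^2r^2/(48n),1]$, depending only on $n,r,\eta$, such that for every threshold,*
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le-\gamma\,(\Phi_t-8/\alpha).$$

### 5.3 Shrinking Range

**Theorem 4 (Epoch-Sort under Bounded Noise).** *For all $n\ge2$, $0\le\eta<\frac12$ and $0<\delta\le\frac12$, there is a circuit such that:*

1. *It has $O\big(\frac{n}{\zeta^2}\ln\frac n\delta\big)$ steps.*
2. *On every input and under every $\eta$-bounded noise, its output has $\Delta=O\big(\frac1\zeta\ln\frac n\delta\big)$ with probability at least $1-\delta$.*

Given an interval of a list, called a *core*, the *strays* are the ones to its left and the zeros to its right. The labels are $(\ell,m)$-*sorted* if some core of length at most $\ell$ has at most $m$ strays. The next lemma describes one epoch.

**Lemma 3 (Correct under Bounded Noise).** *Let $s\le b\le n/16$ be powers of two, and put $s_j=\max(1,2^{-j}s)$. Fix a threshold whose labels are $(16b,b)$-sorted. The run of Correct$([n],b,s)$ determines an integer $Y\ge0$ such that:*

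1. *If $Y\le b$, the output is $(6b,Y)$-sorted.*
2. *$\ln\mathbb Ee^{\lambda Y/2}\le1600\,\lambda b\sum_{0\le j<\log_2n}e^{-\lambda b/s_j}$.*

## 6 Implications for Stationarity and Convergence

Theorem 3 reaches the stationary quality up to a constant factor. The convergence time in [11] asks for a factor $1\pm\epsilon$. A coupling gives this stronger conclusion in $O(n)$ further steps.

**Theorem 5.** *Fix $\eta\in(0,\frac12)$ and $\epsilon\in(0,\frac12]$. For SwapSort under $\eta$-uniform noise, uniformly in $1\le r<n$:*

1. *At stationarity, $\mathbb EI=\Theta(nr)$, $\mathbb ED=\Theta(nr)$ and $\mathbb EW=\Theta(nr^2)$.*
2. *For $f\in\{I,D,W\}$, the least time after which $\mathbb Ef(\pi_t)$ stays within a factor $1\pm\epsilon$ of its stationary value, from every start, is $\Theta(n^2/r)$.*

For unrestricted swaps the convergence time is thus $\Theta(n)$, below the $O(n\log n)$ suggested in [11].

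**Remark.** Fixing $\eta$ matters, because the bound $\Omega(\eta nr)$ is not tight as $\eta\to0$. For $r=n-1$, $h_\tau$ is a birth-and-death chain. Its stationary probabilities at $k+1$ and $k$ have ratio $\frac{\eta(\tau-k)(n-\tau-k)}{(1-\eta)(k+1)^2}$. This is at least $2$ when $n/4\le\tau\le3n/4$ and $k+1\le\sqrt\eta\,n/16$. Hence $\mathbb ED=\Omega(\sqrt\eta\,n^2)$ for $\eta\ge256/n^2$. We do not determine the small-$\eta$ behavior for general $r$, or the total variation mixing time.

## A Proofs of Theorems 3 and 4

We derive the theorems from Lemmas 2 and 3, which are proved in Appendices C and B respectively.

*Proof of Theorem 3.* Initially $\Phi_0\le ne^{\alpha n}\le e^{2\alpha n}/\alpha$. Lemma 2 gives $\mathbb E\Phi_t\le8/\alpha+e^{-\gamma t}\Phi_0$. For $t\ge2000n^2/(\zeta r)$ we have $\gamma t\ge2\alpha n$, so $\mathbb E\Phi_t\le9/\alpha$. Since $e^{\alpha h}-1\ge\alpha h$,
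$$\mathbb E\sum_ih_ie^{\alpha|i-\tau|/2}\le\frac9{\alpha^2}=\frac{3600r^2}{\zeta^2}.\tag{2}$$
Item 1 follows from Lemma 1, and item 2 from $D^2\le2nW$.

If $\Delta>k$, then some threshold has $h_{\tau-k}\ge1$ or $h_{\tau+k}\ge1$. By (2), this has probability at most $9n\alpha^{-2}e^{-\alpha k/2}$. This proves item 3 when $1/\alpha\le n$. Otherwise item 3 is trivial. ∎

Starting the chain from its stationary distribution shows that (2) also holds at stationarity.

*Proof of Theorem 4.* We may assume that $n$ is a power of two. Otherwise, pad the right end with larger items in increasing order, and delete the steps that involve padded positions. Deleting these steps is equivalent to making them always correct, which bounded noise permits. If $n<16b_*$, the empty circuit suffices. Otherwise use Epoch-Sort.

1. Band-Sort on a window of length at most $256b$ uses $O(b/(s\lambda))$ steps per position. At recursion depth $j$ there are $n/4^j$ positions, and the block size is at least $s/2^j$. So Correct$([n],b,s)$ has $O(nb/(s\lambda))$ steps. This is $O(n/\lambda^2)$ for each epoch in line 1, and $O(n\ln(n/\delta)/\lambda^2)$ for line 2.

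2. Fix a threshold. For $b=n/16$, all labelings are $(16b,b)$-sorted. Suppose an epoch in line 1 starts with $(16b,b)$-sorted labels. The sum in Lemma 3 is at most $2e^{-16}+ne^{-\lambda b}\le10^{-6}$, so
$$\mathbb P(Y>b/2)\le e^{-\lambda b/8}\le(\delta/n)^3.$$
Outside this event the output is $(6b,b/2)$-sorted, which is enough for the next epoch. In line 2, Lemma 3 and Jensen's inequality give
$$\mathbb P(Y\ge1)\le\mathbb EY\le3200\,n^2e^{-\lambda b_*}\le(\delta/n)^3.$$

By a union bound over thresholds and epochs, with probability at least $1-\delta$ the final labels are $(6b_*,0)$-sorted for every threshold. A core $(y,z]$ without strays satisfies $y\le\tau\le z$. Applying this at $\tau=\pi_i-1$ and $\tau=\pi_i$ gives $|\pi_i-i|\le6b_*$. ∎

## B Performance Guarantees of Correct

Suppose a window $V$ holds $m$ ones and $\bar m$ zeros. After Band-Sort$(V,s)$, call a one *lost* if it lies outside the last $m+b$ positions of $V$. Call a zero lost if it lies outside the first $\bar m+b$ positions.

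**Lemma 4.** *Conditionally on the past, the number $L$ of lost ones satisfies $\ln\mathbb Ee^{\lambda L}\le6\lambda me^{-\lambda b/s}$. The same holds for lost zeros, with $\bar m$ in place of $m$.*

*Proof.* Let $C_i$ count the ones in the first $i$ blocks. Put
$$g_i=(\mathbb Ee^{\lambda C_i})^{1/s}-1,\qquad F=e^{\lambda m/s}-1,\qquad a=\frac{e^\lambda}{1+e^\lambda}.$$
An exchange between blocks $i$ and $i+1$ changes only $C_i$. By Lemma 6 in Appendix C, its new value satisfies
$$\mathbb E[e^{\lambda C_i'}\mid\text{past}]\le\big(ae^{\lambda C_{i-1}/s}+(1-a)e^{\lambda C_{i+1}/s}\big)^s.$$
Minkowski's inequality in $L^s$ now gives $g_i'\le ag_{i-1}+(1-a)g_{i+1}$.

This averaging fixes the sequence $e^{\lambda i}$ and multiplies $e^{\lambda i/2}$ by $\rho=1/\cosh(\lambda/2)\le e^{-\lambda^2/9}$. At all times $g_0=0$ and $g_i\le g_K=F$. By induction, after $t$ rounds,
$$g_i\le Fe^{-\lambda(K-i)}+F\rho^te^{\lambda i/2}.$$
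At the end $\rho^t\le e^{-\lambda K}$, so $g_i\le2Fe^{-\lambda(K-i)}$.

If $|V|\le m+b$, then $L=0$. Otherwise take $i=\lceil(|V|-m-b)/s\rceil$. Then $L\le C_i$ and $K-i\ge(m+b)/s-1$. Using $F\le(\lambda m/s)e^{\lambda m/s}$,
$$\ln\mathbb Ee^{\lambda L}\le sg_i\le2e^\lambda\lambda me^{-\lambda b/s}\le6\lambda me^{-\lambda b/s}.$$
For zeros, reverse the list and complement the labels. The argument did not use the order of exchanges within a round. ∎

*Proof of Lemma 3.* Before each call of Band-Sort, we decide from the past whether to *charge* its lost ones, its lost zeros, both, or neither. The *weight* of the call is respectively $m$, $\bar m$, $m+\bar m$ or $0$. Let $Y$ be the total number of charged labels. We stop charging once the total exceeds $b$.

We show by induction on the recursion that, while the total is at most $b$, every call of Correct on $(16b,b)$-sorted labels returns a core of length at most $6b$. Its strays number at most the charges made during that call.

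**One pass.** Suppose there are at most $b$ strays, and Band-Sort is applied to each window of a partition. Windows wholly on one side of the core keep their number of strays. We need two cases.

(i) *The core lies in one window $V$.* Charge both kinds of loss in $V$. The new core is $(\bar m-b,\bar m+b]\cap V$, in the coordinates of $V$. It has length at most $2b$, and the weight is $|V|\le256b$.

(ii) *The core $(y,z]$ has length at most $96b$ and straddles a boundary $c$ between windows of length at least $128b$.* The left window has at most $c-y+b$ ones, and the right window has at most $z-c+b$ zeros. Charge the lost ones on the left and the lost zeros on the right. The new core is $(y-2b,z+2b]$, and the total weight is at most $98b$.

In both cases the number of strays grows by at most the new charges. Case (i) also proves the base of the induction.

**Line 1.** Enlarge the core to a union $J$ of two consecutive windows. Charge the lost ones in windows left of $J$ and the lost zeros in windows right of $J$. The total weight is at most $b$. Every stray that is not lost ends in $U'$. Since each window keeps its number of ones, $U'$ has the core $J\cap U'$, of length $8b$, with at most $b$ strays.

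**Line 2.** By induction, $U'$ ends with a core $J'$ of length at most $6b$ and at most $b$ strays. If a core $(y,z]$ has at most $b$ strays, the total number of zeros in the list lies in $[y-b,z+b]$. The number of zeros in $U'$ is unchanged. Hence $J'$ extends at most $8b$ positions of $U'$ beyond $J\cap U'$ on either side.

Each window contributes $4b$ positions to $U'$. So extend $J$ by up to two windows on each side. The resulting core of $U$ contains $J'$ and has length at most $96b$. Each of its strays either was lost in line 1 or is a stray of $J'$ in $U'$.

**Lines 3 and 4.** If line 3 is in case (i), it leaves a core of length at most $2b$. Line 4 then leaves one of length at most $6b$. If line 3 is in case (ii), the new core lies in $(c-98b,c+98b]$. This is inside a single window of line 4, so case (i) applies there. The induction is complete, and item 1 follows.

For item 2, consider a call of weight $\omega$ at depth $j$, with $L$ charged labels. Lemma 4 and Cauchy–Schwarz give
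$$\mathbb E[e^{\lambda L/2}\mid\text{past}]\le\exp(3\lambda\omega e^{-\lambda b/s_j}).$$
The product of $\exp(\lambda L/2-3\lambda\omega e^{-\lambda b/s_j})$ over successive calls is therefore a supermartingale. The weights at each depth total at most $b+2\cdot256b=513b$. Item 2 follows. ∎

## C Progress Measure Analysis

### C.1 Progress Measure for Random Pairs

Fix $i\in\mathbb Z$, and consider the pairs of integers $j\le i<k$ with $k-j\le r$. Let $Z^{10}$ and $Z^{01}$ count those with labels $(1,0)$ and $(0,1)$, and put $Z=Z^{10}+Z^{01}$. For $1\le\ell\le r$, set
$$u_\ell=N_{i+\ell}-N_i,\qquad v_\ell=N_i-N_{i-\ell},\qquad \mu_\ell=\min(u_\ell+v_\ell,\ 2\ell-u_\ell-v_\ell).$$
Grouping the pairs by length gives
$$Z^{01}-Z^{10}=\sum_\ell(u_\ell-v_\ell).\tag{3}$$

**Lemma 5.** $\sum_\ell\mu_\ell\le9Z$.

*Proof.* Write $j=i+1-p$ and $k=i+q$, where $p,q\ge1$ and $p+q\le r+1$. There are $R=r(r+1)/2$ such pairs. Draw one uniformly, and put $\varphi=\mathbb P(x_j=1)$, $\psi=\mathbb P(x_k=1)$ and $z=Z/R$.

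Position $i+1-p$ lies in $r+1-p$ pairs, and it is counted in the same number of the $v_\ell$. Thus $\sum v_\ell=R\varphi$, and likewise $\sum u_\ell=R\psi$. Therefore
$$\sum_\ell\mu_\ell\le R\min(\varphi+\psi,\ 2-\varphi-\psi).$$

Given $q$, draw a conditionally independent copy $p'$ of $p$. Then
$$\mathbb P(p,p')\ge\frac{r+1-\max(p,p')}{rR}\ge\frac{(r+1-p)(r+1-p')}{r^2R}\ge\frac12\mathbb P(p)\mathbb P(p').$$
So the labels indexed by $p$ and $p'$ differ with probability at least $\varphi(1-\varphi)$. They differ with probability at most $2z$, since one of them must then differ from $x_k$. Hence $\min(\varphi,1-\varphi)\le4z$. Together with $|\varphi-\psi|\le z$, this proves the lemma. ∎

*Proof of Lemma 2.* Put $G_i=e^{\alpha(N_i-(i-\tau)/2)}$ and $G_i^*=e^{\alpha|i-\tau|/2}$, so that $\Phi=\sum_i(G_i-G_i^*)$. Let $a_-=(1-\eta)(1-e^{-\alpha})$ and $a_+=\eta(e^\alpha-1)$. Define $S=(a_-+a_+)/2$ and $B=(a_--a_+)/2$. Then $\alpha/4\le S\le\alpha$. Since $\eta e^\alpha\le\eta+\alpha$,
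$$\frac BS=\frac{1-\eta-\eta e^\alpha}{1-\eta+\eta e^\alpha}\ge\frac{\zeta-\alpha}{1+\alpha}\ge\frac\zeta2\ge9\alpha r.\tag{4}$$
The last inequality is the band-width condition: the range $r$ is a small multiple of $\zeta$ times the error scale $1/\alpha$.

Every $(1,0)$ pair lies in $[n]$ and is swapped in the next step with probability at least $(1-\eta)/P$. Every $(0,1)$ pair is swapped with probability at most $\eta/P$. This includes pairs reaching outside $[n]$, which are never swapped. Thus
$$P\,\mathbb E[G_i'-G_i\mid\text{past}]\le G_i\big(S(Z^{01}-Z^{10})-BZ\big).\tag{5}$$

Define $(T_\ell f)_i=f_{i+\ell}+f_{i-\ell}-2\cosh(\alpha\ell/2)f_i$. Writing $u=u_\ell$ and $v=v_\ell$,
$$\frac{(T_\ell G)_i}{G_i}=e^{-\alpha\ell/2}(e^{\alpha u}-1)+e^{\alpha\ell/2}(e^{-\alpha v}-1)\ge\alpha(u-v)-\alpha^2r(u+v).$$
Here we used $e^y-1\ge y$ and $|e^{\pm\alpha\ell/2}-1|\le\alpha r$. Both the left side and $u-v$ are invariant under $(u,v)\mapsto(\ell-v,\ell-u)$. So we may replace $u+v$ on the right by $\mu_\ell$. By (3), Lemma 5 and (4), the right side of (5) is at most
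$$\frac S\alpha\sum_\ell(T_\ell G)_i+G_iZ\,(9\alpha rS-B)\le\frac S\alpha\sum_\ell(T_\ell G)_i.$$

It remains to sum over $i\in\mathbb Z$. The sequence $G-G^*$ has finite support, so
$$\sum_i\big(T_\ell(G-G^*)\big)_i=-2\big(\cosh(\alpha\ell/2)-1\big)\Phi\le-\frac{\alpha^2\ell^2}4\Phi.$$
Also $(T_\ell G^*)_i=2\sinh\big(\frac\alpha2(\ell-|i-\tau|)_+\big)$, whose sum is at most $2\alpha\ell^2$. The lemma follows with $\gamma=\frac{S\alpha}{4P}\sum_{\ell\le r}\ell^2$. The bounds on $\gamma$ follow from those on $S$ and $P$, and from $r^3/3\le\sum\ell^2\le r^3$. ∎

### C.2 Progress Measure for Expander Matchings

**Lemma 6.** *Suppose two blocks of size $s$ hold $M$ ones in total. Let $X$ count the ones in the left block after an exchange, and let $a=e^\lambda/(1+e^\lambda)$. Conditionally on the past,*
$$\mathbb Ee^{\lambda X}\le\big(a+(1-a)e^{\lambda M/s}\big)^s.$$

*Proof.* Put $\mu=\min(M,2s-M)$. Let $\mathcal F_j$ be the history before matching $j$ is applied, and let $Z_j$ be its number of mixed pairs at that time. Thus $Z_j$ is $\mathcal F_j$-measurable.

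**Claim 1.** *Some $j$ has $Z_j\ge\kappa\mu/(2d^2)$.*

By expansion, some matching $j$ has at least $\kappa\mu/d$ mixed pairs under the initial labels. Only steps on mixed pairs change labels, and each changes at most two. Hence $Z_j+2\sum_{i<j}Z_i\ge\kappa\mu/d$, which proves the claim.

**Claim 2.** *For $0\le t\le1$, $\mathbb E[e^{-tZ_{j+1}}\mid\mathcal F_j]\le e^{-tZ_j/24}$.*

Matchings $j$ and $j+1$ form disjoint alternating cycles. Write one as $p_1,q_1,p_2,q_2,\dots$, where each $p_i$ is in the left block and each $p_iq_i$ is in matching $j$. Let $p_iq_i$ and $p_kq_k$ be cyclically consecutive mixed pairs, with $i=k$ if there is only one. If both steps are correct, $q_i$ ends with a one and $p_k$ with a zero. The intervening pairs of matching $j$ are unmixed. So the arc from $q_i$ to $p_k$ then contains a mixed pair of matching $j+1$.

A cycle with $z\ge1$ mixed pairs contains $\max(1,\lfloor z/2\rfloor)\ge z/3$ such arcs that are disjoint and share no end pair. Each step is correct with conditional probability at least $\frac12$. We may therefore couple the steps to independent fair coins so that heads implies a correct step. Consequently $Z_{j+1}$ dominates $\mathrm{Bin}(\lceil Z_j/3\rceil,\frac14)$. The claim follows from $1-e^{-t}\ge t/2$.

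Now condition at the first $j$ that satisfies Claim 1, and iterate Claim 2. This gives $\mathbb Ee^{-tZ_d}\le e^{-c_0t\mu}$.

In the last matching, a mixed pair contributes $+\frac12$ to $X-M/2$ if its step is faulty, and $-\frac12$ otherwise. Unmixed pairs contribute zero. For $\lambda\le\zeta$,
$$\eta e^{\lambda/2}+(1-\eta)e^{-\lambda/2}=\cosh\tfrac\lambda2\,\big(1-\zeta\tanh\tfrac\lambda2\big)\le e^{\lambda^2/8-0.45\lambda\zeta}\le e^{-\lambda\zeta/4}.$$
Taking $t=\lambda\zeta/4$ and using $\lambda\le c_0\zeta$, we obtain
$$\mathbb Ee^{\lambda X}\le e^{\lambda M/2-\lambda^2\mu/4}.$$
Finally, put $y=M/s$. Since $(\ln\cosh x)'\le x$ for $x\ge0$,
$$a+(1-a)e^{\lambda y}=e^{\lambda y/2}\,\frac{\cosh(\lambda(1-y)/2)}{\cosh(\lambda/2)}\ge e^{\lambda y/2-\lambda^2y(2-y)/8}.$$
Raise this to the power $s$ and use $sy(2-y)\le2\mu$. ∎

## D Proof of Theorem 5

Constants in this appendix may depend on $\eta$. Item 1 follows from Theorems 1 and 3.

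**Lower bound on the time.** A step changes $I$ and $D$ by at most $2r$, and $W$ by at most $nr$. If $n\ge10^5r/\zeta^2$, start from the reversed order. By Theorem 3, $\mathbb EI$ and $\mathbb ED$ must fall by $\Omega(n^2)$, and $\mathbb EW$ by $\Omega(n^3)$. Otherwise $r=\Omega(n)$, and we start from the sorted order. By item 1, the same quantities must rise by those amounts. Either way $\Omega(n^2/r)$ steps are needed.

**The coupling.** For the upper bound we may assume that $n$ is large, since each of finitely many small chains converges. Run $\pi_t$ alongside a stationary copy $\sigma_t$, using the same pairs and the same faults.

Fix $\tau$. Put a positive *token* on each position labeled one in $\pi_t$ and zero in $\sigma_t$. Put a negative token wherever the reverse holds. There are equally many of each sign, say $M_t$. A step acts on its two positions as follows.

- Two tokens of opposite signs vanish.
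- A single token ends at one position if the step is correct, and at the other if it is faulty.
- Two tokens of equal sign leave the labels unchanged. We declare that they trade places when the step is faulty.

No tokens are created, so $M_t$ is nonincreasing. If $X_t$ counts the opposite-sign pairs within distance $r$, then
$$\mathbb E[M_t-M_{t+1}]=\mathbb EX_t/P.\tag{6}$$

Let $t\ge t_0=\lceil2000n^2/(\zeta r)\rceil$, so that (2) holds for both copies. Every token sits on a label that is misplaced in one copy. Thus $M_t\le h_\tau(\pi_t)+h_\tau(\sigma_t)$. Let $V_t$ be the sum of $(j-\tau)^2$ over token positions $j$. In each copy, the corresponding sum over misplaced labels is at most $4\sum_ih_i(1+|i-\tau|)$. Lemma 1 and (2) therefore give
$$\mathbb EM_t^2=O(r^2),\qquad \mathbb EV_t=O(r^3).\tag{7}$$

**Nearby tokens meet.** Fix an integer $K\ge1$, and assume $n\ge\max(16,2K)$. Consider two tokens within distance $Kr$ at time $t$. We claim that with conditional probability at least $c=c(K,\eta)>0$, at time $t+n$ either one has vanished or they are within distance $r$.

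A step touches one of the two with probability at most $4r/P\le8/n$. So any $n$ consecutive steps miss both with probability at least $e^{-16}$. While their distance exceeds $r$, each step has probability at least $\eta/(2n)$ of removing the left token or moving it right by between $r/2$ and $r$. With probability at least $e^{-16}\lfloor\frac n{2K}\rfloor\frac\eta{2n}$, the next touch is of this kind and occurs within $\lfloor\frac n{2K}\rfloor$ steps. At most $2K$ such touches, followed by no further touch until time $t+n$, prove the claim.

Let $Y_t$ count the opposite-sign pairs within distance $Kr$. Exactly $M_t^2-M_{t+n}^2$ opposite-sign pairs lose a member between times $t$ and $t+n$. Hence
$$c\,\mathbb EY_t\le\mathbb EX_{t+n}+\mathbb E[M_t^2-M_{t+n}^2].$$
Summing over $t\ge t_0$ and using (6) and (7),
$$c\sum_{t\ge t_0}\mathbb EY_t\le P\,\mathbb EM_{t_0}+n\,\mathbb EM_{t_0}^2=O(nr^2).$$
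So for any integer $H\ge1$, some $t\in[t_0,t_0+Hn]$ has $\mathbb EY_t=O(r^2/(cH))$.

At most $4V_t/(Kr)^2$ tokens are farther than $Kr/2$ from $\tau$. Therefore $M_t\le\sqrt{Y_t}+4V_t/(Kr)^2$. Given $\beta>0$, choose $K$ and then $H$ large enough. By (7) and monotonicity, $\mathbb EM_t\le\beta r$ for all $t\ge t_0+Hn$ and all thresholds.

**Conclusion.** We have $\|\pi_t-\sigma_t\|_1=2\sum_\tau M_t$. This bounds $|D(\pi_t)-D(\sigma_t)|$. It also bounds $|I(\pi_t)-I(\sigma_t)|$, by the inequality $I\le D$ applied to $\pi_t\sigma_t^{-1}$. Both differences thus have expectation at most $2\beta nr$.

For each threshold, the formula for $A$ in Lemma 1 gives
$$|A(\pi_t)-A(\sigma_t)|\le\sum_{\text{tokens }j}|j-\tau|\le\sqrt{2M_tV_t}.$$
So $\mathbb E|W(\pi_t)-W(\sigma_t)|=O(\sqrt\beta\,nr^2)$. By item 1, a sufficiently small $\beta$ makes all three relative errors at most $\epsilon$. Finally, $t_0+Hn=O(n^2/r)$. ∎

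## E Proofs of the Lower Bounds

*Proof of Theorem 1.* In this proof all pairs lie in $[n]$ and have length at most $r$. For the stationary bounds, it suffices by Lemma 1 to bound $\mathbb Eh_\tau$ for $n/4\le\tau\le3n/4$.

At least $r^2/16$ pairs straddle $\tau$. At most $rh_\tau$ of them have labels $(1,0)$, and all but at most $2rh_\tau$ have labels $(0,1)$. Stationarity of $h_\tau$ gives
$$(1-\eta)r\,\mathbb Eh_\tau\ge\eta\,(r^2/16-2r\,\mathbb Eh_\tau).$$
Thus $\mathbb Eh_\tau\ge\eta r/24$, which proves item 1.

For item 2, let $Q$ be the total length of all $(1,0)$ pairs. By telescoping, the total length of the $(0,1)$ pairs is $Q+R$, where $R=\sum_{\ell\le r}\ell\,(N_n-N_{n-\ell}-N_\ell)$. So for every threshold,
$$P\,\mathbb E[A'-A\mid\pi]=\eta R-\zeta Q.\tag{8}$$

For $n/4\le\tau\le3n/4$, we have $R\ge\sum_\ell\ell\,(\ell-h_r-h_{n-r})$. Monotonicity of $h$ on each side of $\tau$ gives $A\ge\frac n8(h_r+h_{n-r})$. By (2) and $n\ge10^5r/\zeta^2$, at stationarity $\mathbb E[h_r+h_{n-r}]\le r/3$. Since $\sum\ell^2\ge\frac{2r}3\sum\ell$, it follows that $\mathbb ER\ge\frac r3\sum\ell$.

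Every $(1,0)$ pair starts at a misplaced one or ends at a misplaced zero, so $Q\le2h_\tau\sum\ell$. At stationarity (8) has mean zero. Hence $\mathbb Eh_\tau\ge\eta r/(6\zeta)$.

Finally, $R\ge-r^3$ and $Q\le nr^2$ always hold. By (8), $\mathbb EA$ falls by at most $2r^2/n+2\zeta r\le4\zeta r$ per step. So $\mathbb EW$ falls by at most $4\zeta rn$ per step, while the reversed order has $W=(n^3-n)/6$. ∎

*Proof of Theorem 2.* Take a uniformly random input.

For the size bound, record whether each step swaps its items. Given the input and the earlier records, this bit is a determined value flipped with probability $\eta$. It therefore carries at most $\ln2-H(\eta)\le\zeta^2$ nats about the input, where $H$ is the binary entropy. The records determine where each input position is sent. On success, they confine the input to at most $(2k+1)^n$ permutations. If this number is below $n!$, Fano's inequality for lists gives
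$$m\zeta^2\ge(1-\delta)\ln\frac{n!}{(2k+1)^n}-\ln2.$$
Now use $n!\ge(n/e)^n$. If the number is at least $n!$, the claimed bound is trivial.

For the dislocation bound, let $\nu$ be the distribution of the position of the largest item. Put $q=\eta/(1-\eta)$ and $g_j=(1-q^j)/(1-q^n)$. We claim that $\nu(E)\le g_{|E|}$ for every set $E$ of positions, at all times. Initially this holds because $g_j\ge j/n$ by concavity. A step on a pair $e$ changes $\nu(E)$ only if $|E\cap e|=1$. In that case, with $j=|E|$, the new value is at most
$$\eta\,\nu(E\setminus e)+(1-\eta)\,\nu(E\cup e)\le\eta g_{j-1}+(1-\eta)g_{j+1}=g_j.$$
This proves the claim. Success requires the largest item to end in the last $k+1$ positions. If $k+1\le n/2$, then
$$\delta\ge1-g_{k+1}=q^{k+1}g_{n-k-1}\ge q^{k+1}/2,$$
which is the stated bound. ∎
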